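# ASYMPTOTICALLY OPTIMAL SCHEDULING RULES WHICH DO NOT DEPEND ON THE ARRIVAL RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study scheduling in Markovian multiclass queueing networks with positive linear holding costs. The optimal feedback control of the fluid problem depends in general on the arrival rates, and a stationary decision rule has no record from which to estimate them. We show that nevertheless, for given service rates, routing probabilities and costs, a single stationary decision rule is asymptotically optimal under fluid scaling for every arrival rate vector which satisfies the usual traffic conditions and brings traffic to every class. The rule measures the arrival rates and stores the outcome in the fine position of the queue length vector. For a tandem network we show that every such rule must oscillate below the fluid scale, and that the result fails if a class may receive no traffic.

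**Keywords**

Multiclass queueing network, fluid model, asymptotic optimality, stationary decision rule, unknown arrival rates

## 1 Introduction

A policy for a queueing network is asymptotically optimal if, from large initial states, it attains the minimal cost of the fluid problem. Non-stationary policies with this property were constructed by Maglaras (2000) and Bäuerle (2000). Stationary ones are obtained from the average cost optimality equation (Meyn (2001), Bäuerle (2002)). All these constructions use the arrival rates.

Bäuerle (2002) also treats two explicit rules, least-loaded routing and static buffer priorities, and neither of them contains the arrival rates. This suggests a question. *Which networks have one stationary decision rule that is asymptotically optimal for all arrival rates simultaneously?* One expects this to happen only if the fluid optimal feedback is itself independent of the arrival rates, which already fails for two queues in tandem. A policy with memory could first estimate the rates, but a stationary rule has to choose the same action in the same state whatever they are.

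Known results on rules without arrival rates are of two kinds. In special systems a priority rule is fluid optimal regardless of the load; see Bäuerle/Rieder (2000) for single-server networks and Ayesta et al. (2013) for a server in a random environment. In general networks, maximum pressure rules are stabilizing without knowledge of the arrival rates (Tassiulas/Ephremides (1992)). In heavy traffic with complete resource pooling they can be tuned to be nearly optimal for linear costs (Dai/Lin (2008)), but they do not in general solve the fluid problem. Robust fluid control (Bertsimas et al. (2015)) has a different aim, namely to minimize the cost of the worst case. To our knowledge the question above has not been studied.

We answer it for the scheduling problem with exponential service times and positive linear costs. Service rates and routing probabilities are known. The results are the following.

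(i) Every network has a stationary decision rule which is asymptotically optimal for all arrival rates that satisfy the usual traffic conditions and bring traffic to every class, directly or through routing (Theorem 7).

(ii) In a tandem example, every such rule takes actions close to full service and close to idling in every macroscopic ball of a cone (Corollary 9). Thus no one-to-one translation of a piecewise continuous feedback has this property.

(iii) If a class may receive no traffic, there need not be a rule which is asymptotically optimal even for two arrival rate vectors (Theorem 10).

The rule in (i) keeps the state near a system of thin roads. Each road carries a guess of the arrival rates and points in a nearly optimal direction for this guess. At a junction the rule applies constant actions for short times, so that the true rates deflect the state onto a road with a good guess. This is an existence result. We obtain no rate of convergence and do not propose the rule for practical use.

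Several tools are borrowed. The steering action is the maximum pressure action of Tassiulas/Ephremides (1992). Chains of overlapping invariant regions are the funnels of Burridge et al. (1999) and the patchy feedbacks of Ancona/Bressan (1999), which Bressan/Priuli (2008) use for nearly optimal control of a known system. Discrete information has been stored in the state of a piecewise constant flow by Asarin et al. (1995), and in queue lengths by Gamarnik (2002), to prove undecidability.

Section 2 introduces the model and section 3 collects properties of the fluid problem. In section 4 we show how to steer and to test without knowing the arrival rates. The rule is constructed in section 5, and section 6 treats the tandem network.

## 2 The stochastic network problem

There are $K\ge2$ job classes and $J$ single-server stations, and station $j$ serves the classes in $\mathcal C_j$. Class $k$ has external Poisson arrivals with rate $\alpha_k\ge0$ and exponential service times with rate $\mu_k>0$. After service a class $k$ job joins class $i$ with probability $p_{ki}$, and it leaves with the remaining probability. We assume $P^n\to0$ for $P=(p_{ki})$. The cost rate is $c(x)=c\cdot x$ with all $c_k>0$. All data except $\alpha$ are fixed. Vectors are rows and $|\cdot|$ is the Euclidean norm.

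Servers may idle and split their capacity, so the action space is
$$U=\Big\{u\in\mathbb R_+^K \Bigm| \sum_{k\in\mathcal C_j}u_k\le1,\ j=1,\dots,J\Big\}.$$
A *decision rule* is a map $f:\mathbb N_0^K\to U$ with $f_k(x)=0$ whenever $x_k=0$. In state $x$, class $k$ services are completed at rate $\mu_kf_k(x)$. Put $A=\operatorname{diag}(\mu)(I-P)$ and denote its rows by $A_k$. Then $A^{-1}\ge0$, and the state process $X$ has drift $\alpha-uA$ under action $u$. The set of possible drifts is
$$\mathcal V_\alpha=\{\alpha-uA\mid u\in U\}.$$

Let $\lambda=\alpha(I-P)^{-1}$ be the vector of total arrival rates and $\rho_j=\sum_{k\in\mathcal C_j}\lambda_k/\mu_k$. Our parameter set is
$$\mathcal A=\{\alpha\in\mathbb R_+^K\mid \lambda_k>0\text{ for all }k,\ \rho_j<1\text{ for all }j\}.$$
Components of $\alpha$ may vanish, so re-entrant lines are included. Since $(\alpha A^{-1})_k=\lambda_k/\mu_k$, a vector $\alpha\ge0$ belongs to $\mathcal A$ exactly if it is an interior point of $UA$.

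A *fluid path* is a Lipschitz function $x:[0,\infty)\to\mathbb R_+^K$ with $\dot x(t)\in\mathcal V_\alpha$ a.e. Let $V_\alpha(x)$ be the infimum of $\int_0^\infty c(x(t))\,dt$ over the fluid paths starting in $x$. Put $X^\gamma(t)=X(\gamma t)/\gamma$, with deterministic initial states such that $X^\gamma(0)\to x$ as $\gamma\to\infty$. These processes are tight, and their weak limit points, the *fluid limits*, are a.s. fluid paths (cf. Dai (1995)).

**Definition:**

Suppose $V_\alpha$ is finite. A decision rule $f$ is *asymptotically optimal for $\alpha$* if for all $x\in\mathbb R_+^K$, all such initial states and all $T>0$
$$\limsup_{\gamma\to\infty}\mathbb E\Big[\int_0^Tc(X^\gamma(t))\,dt\Big]\le V_\alpha(x).$$

The integrals are uniformly integrable, since the number of jobs grows only by Poisson arrivals. Moreover, every fluid path costs at least $V_\alpha(x)$. Hence $f$ is asymptotically optimal if and only if every fluid limit is a.s. an optimal fluid path. Bäuerle (2002) uses $\liminf_\gamma$. We need the stronger notion, since otherwise a rule could devote different scales to different arrival rates.

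## 3 The fluid problem

For $m\in\mathbb N$ let
$$\mathcal A_m=\{\alpha\in\mathcal A\mid v\in\mathcal V_\alpha\text{ whenever }|v|\le1/m\}.$$
These sets are compact and increase to $\mathcal A$. For $\alpha\in\mathcal A$ all speeds are at most $\bar v=\operatorname{diam}(UA)$. The least time needed for a displacement $v$ is
$$\tau_\alpha(v)=\min\{t\ge0\mid v\in t\mathcal V_\alpha\}.$$
This function is sublinear, and $\tau_\alpha(v)\le m|v|$ for $\alpha\in\mathcal A_m$.

We use the following standard facts (cf. Bäuerle (2002), section 3). Optimal paths exist. If $\xi$ is optimal, then so is $\xi(\gamma\,\cdot)/\gamma$, and $V_\alpha(\xi(t))+\int_0^tc(\xi(r))\,dr$ is constant. The function $V_\alpha$ is convex, homogeneous of degree two and positive away from $0$.

**Lemma 1:**

For $\alpha,a\in\mathcal A_m$ and $x,x'\in\mathbb R_+^K$ we have $V_\alpha(0)=0$ and

a) $|V_\alpha(x)-V_\alpha(x')|\le m|c|\max\{|x|,|x'|\}\,|x-x'|$,

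b) $V_\alpha(x)\le(1+m|\alpha-a|)\,V_a(x)$.

*Proof:* A fluid path can rest at $0$, and it can move along the segment between $x$ and $x'$ with speed $1/m$. This gives a). For b) let $\beta=m|\alpha-a|>0$ and $v\in\mathcal V_a$. Both $v+\alpha-a$ and $(a-\alpha)/\beta$ lie in $\mathcal V_\alpha$, and so does their convex combination $v/(1+\beta)$. Thus a fluid path for $a$, slowed down by the factor $1+\beta$, is a fluid path for $\alpha$. □

From now on $C$ denotes positive constants which depend only on the fixed data. We call $m$ the *level*, put $\varepsilon=2^{-m}$, and write $O^*(y)$ for a quantity of absolute value at most $Cm^Cy$. All levels are at least a sufficiently large constant $m_0$.

Let $J^*$ be the set of stations having a class $k$ with $c\cdot A_k>0$. Their total workload is
$$s(x)=\sum_{j\in J^*}\sum_{k\in\mathcal C_j}(xA^{-1})_k .$$
Since $0<c_i=\sum_k(A^{-1})_{ik}\,(c\cdot A_k)$ for every $i$, all coefficients of $s$ are positive. We use $s$ to measure the size of a state. The next lemma is needed only in the plane.

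**Lemma 2:**

Let $K=2$ and $\alpha\in\mathcal A_m$. Every optimal path satisfies $s(\dot x(t))\le-1/(Cm)$ for a.e. $t$ with $x(t)\ne0$.

*Proof:* Let $c\cdot A_k>0$. We claim that the station of $k$ is fully busy at almost all times with $x_k>0$. Otherwise it has spare capacity on a set of positive measure in a compact interval on which $x_k>0$. Give a small fraction of this capacity to class $k$. After the interval, withhold service from $k$ until its cumulative allocation equals the original one again.

If $L(t)\ge0$ is the lead in cumulative allocation, the new path is $x(t)-L(t)A_k$. Its $k$-th component is positive on the interval and cannot decrease while service is withheld. The other component is at least as large as before. So it is a fluid path, and it is strictly cheaper. This proves the claim.

Consequently, a.e. in the open quadrant, $s(\dot x)=\min_{v\in\mathcal V_\alpha}s(v)\le-1/(Cm)$. At almost every time at which the path lies on an open half-axis, $\dot x$ is parallel to this axis and $\frac d{dt}V_\alpha(x(t))=-c(x(t))$. Since $V_\alpha$ increases along the axis, $\dot x$ points to the origin, and Lemma 1 a) gives $|\dot x|\ge1/(Cm)$. □

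Let $W=\{x\in\mathbb R_+^K\mid 1/2\le s(x)\le4\}$. We now show that the chord of an optimal path gives a nearly optimal direction, also after small perturbations.

**Lemma 3:**

Let $\alpha,a\in\mathcal A_{m+1}$, $z\in W$ and $H\in[\varepsilon/8,4\varepsilon]$. Let $\xi$ be an optimal path for $a$ starting in $z$, and put $v_0=(\xi(H)-z)/H$. Suppose that
$$|\alpha-a|=O^*(\varepsilon^2),\qquad |x-z|=O^*(\varepsilon^2),\qquad |v-v_0|=O^*(\varepsilon).$$
If $0<t\le H$ and $x,\,x+tv\in\mathbb R_+^K$, then
$$\tau_\alpha(tv)\le t+O^*(\varepsilon)t,\qquad V_\alpha(x+tv)\le V_\alpha(x)-t\,c(x)+O^*(\varepsilon)t .$$

*Proof:* We have $v_0\in\mathcal V_a$, hence $v_0+\alpha-a\in\mathcal V_\alpha$. The first inequality follows by sublinearity. By Lemma 1, the restriction of $V_\alpha$ to $\{x\ge0\mid s(x)\le5\}$ has a convex $O^*(1)$-Lipschitz extension to $\mathbb R^K$, which we also call $V_\alpha$. Since $|x+Hv-\xi(H)|=O^*(\varepsilon^2)$, Lemma 1 yields
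$$\begin{aligned}V_\alpha(x+Hv)&=V_a(\xi(H))+O^*(\varepsilon^2)=V_a(z)-Hc(z)+O^*(\varepsilon^2)\\&=V_\alpha(x)-Hc(x)+O^*(\varepsilon^2).\end{aligned}$$
Convexity on the segment from $x$ to $x+Hv$ gives the second inequality. □

## 4 Steering and testing without the arrival rates

For $p\in\mathbb R^K$ define the maximum pressure action $u(p)$ as follows. Each station gives its full capacity to the first of its classes which maximizes $p\cdot A_k$, provided the maximum is positive, and idles otherwise. For every $\alpha$,
$$p\cdot(\alpha-u(p)A)=\min_{v\in\mathcal V_\alpha}p\cdot v. \tag{1}$$

### A. Cells

A *cell* is a bounded open set $E$ of one of the two types below. It comes with an open set $O_E$, a feedback $\varphi_E:O_E\to U$ not depending on $\alpha$, and a Lipschitz function $\psi_E$. On $O_E$ this function is non-negative and $C^1$, and
$$x\in E\iff\psi_E(x)<1,\qquad \nabla\psi_E(x)\cdot(\alpha-\varphi_E(x)A)\le-1/T_E\qquad(x\in O_E). \tag{2}$$
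The number $T_E>0$ may depend on $\alpha$.

*Funnels.* Take a compact convex set, the *core*, a point $z$ in it, the *target*, and a *width* $w>0$. Let $E$ be the open $w$-neighbourhood of the core, and put
$$\psi_E(x)=\inf\{r>0\mid z+(x-z)/r\in E\},\qquad O_E=\mathbb R^K\setminus\{z\},$$
$$\varphi_E(x)=u(\nabla\psi_E(x)),\qquad T_E=\max_{x\in\bar E}\tau_\alpha(z-x).$$
Since $\bar E$ has unique supporting hyperplanes, $\psi_E$ is $C^1$ on $O_E$. For $\alpha\in\mathcal A$ the vector $v=(z-x)/(T_E\psi_E(x))$ lies in $\mathcal V_\alpha$, and Euler's relation gives $\nabla\psi_E(x)\cdot v=-1/T_E$. So (2) follows from (1).

*Test cells.* Let $a,b\in\mathcal A$ and a level $m$ be given. Choose orthogonal unit vectors $n,d$ with $a-b=|a-b|\,n$. The ray from $(a+b)/2$ in direction $-d$ leaves $UA$ in a point $u^\circ A$. Let $\nu$ be the inner unit normal of a supporting hyperplane of $UA$ at this point. Then $\nu\cdot d>0$. For $\alpha\in\mathcal A_m$ the drift $v=\alpha-u^\circ A$ satisfies
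$$\nu\cdot v\ge1/m,\qquad n\cdot v=n\cdot\big(\alpha-\tfrac12(a+b)\big). \tag{3}$$
Thus the $\nu$-component serves as a clock, and the sign of the $n$-component tells which of $a,b$ is nearer to $\alpha$.

Complete $\nu,n$ to a basis of unit vectors. Given a point $o$ and a size $r>0$, let $y_1,\dots,y_K$ be the inner products of $(x-o)/r$ with these vectors, in this order. With $M=m(\sqrt K\,\bar v+1)$ and $0<\eta<1/4$ put
$$\psi_E=1+\frac{\sqrt{\eta^2+|y|^2}-2\eta-My_1}{4M},\qquad O_E=\{y_1<3\},\qquad E=O_E\cap\{\psi_E<1\},$$
and $\varphi_E\equiv u^\circ$. By (3), property (2) holds for $\alpha\in\mathcal A_m$ with $T_E=4Mr$. The cell contains $o$, and
$$|y|\le2\eta+My_1\quad\text{on }\bar E. \tag{4}$$
The core of a test cell is its closure.

### B. Systems of cells

A *cell system* is a family of cells with closures in $(0,\infty)^K$ which is locally finite away from the origin. Every cell has one or two *successors*, and we require:

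(i) Two closures meet only if one of the cells is a successor of the other. No two cells are successors of each other, and no three closures have a common point.

(ii) $\bar E\setminus O_E$ is covered by the successors of $E$.

In our constructions each core meets only the cores of its predecessors and successors, and these are pairwise disjoint. Then (i) holds for sufficiently small widths.

We call $E$ *active* at $x$ if $x$ lies in $E$ but in none of its successors. At each point of the union of the cells exactly one cell is active. There we put $\varphi(x)=\varphi_E(x)$ for this cell.

To define $\varphi$ elsewhere, take a non-empty set $Z$ contained in the union of the cells and locally finite away from the origin. For $x\in\mathbb R_+^K\setminus\{0\}$ let
$$\psi_0(x)=\min_{z\in Z}\sum_k\frac{(x_k-z_k)^2}{z_k}.$$
If $x$ lies in no cell, put $\varphi(x)=u(p)$ with $p_k=x_k/z_k-1$, where $z$ is the lexicographically first minimizer. Finally put $\varphi(0)=0$.

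This feedback never serves an empty buffer. Indeed, $x_k=0$ implies $p_k=-1\le p_i$ for all $i$, and therefore $p\cdot A_k\le0$. Only finitely many $z$ occur as minimizers for $x\in W$. Let $R$ bound their norms.

Fix $t_0>0$ so small that a path with speed at most $\bar v$ which starts in $\{1\le s\le2\}$ stays in $\{3/4\le s\le3\}$ up to time $t_0$.

**Lemma 4:**

Suppose all test cells meeting $W$ have level at least $m$. Let $N\to\infty$ and $\alpha^N\to\alpha$ in $\mathcal A_m$. Let $X^N(t)=X(Nt)/N$ be the scaled process with arrival rates $\alpha^N$ and decision rule $x\mapsto\varphi(x/N)$, started in $\{1\le s\le2\}$. Every weak limit $x(\cdot)$ has a.s. the following properties, as far as the interval $[0,t_0]$ reaches.

a) The path visits a cell by time $m\sqrt{R\,\psi_0(x(0))}$.

b) If $x(t)\in E$, the entrance time $t_1\ge t$ into the union of the successors of $E$ satisfies $t_1<t+T_E$, and the path stays in $E$ on $[t,t_1]$.

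c) For a.e. $t$ such that a test cell is active at $x(t)$, we have $\dot x(t)=\alpha-u^\circ A$.

*Proof:* We may stop the processes when they leave $W$, so only finitely many cells matter. Let $\Theta_E^N(t)$ be the time in $[0,t]$ during which $E$ is active at $X^N$, and put $\chi_E=\min\{\psi_E,1\}$. The Dynkin martingale of a Lipschitz function of $X^N$ has variance $O(1/N)$. Passing to a subsequence and a Skorokhod representation, we may assume that $X^N\to x$ and $\Theta^N_E\to\Theta_E$ uniformly, and that the martingales of $\psi_0$, of the $\chi_E$ and of the coordinates tend uniformly to $0$.

Suppose $g\le\tilde g$ with equality at a point $x'$, where $\tilde g$ is $C^1$. Then the generator of $X^N$ applied to $g$ at $x'$ is at most $\nabla\tilde g(x')\cdot(\alpha-\varphi(x')A)+o(1)$, locally uniformly in $x'$.

Fix a time $t\in(0,t_0)$ at which $x$, $\psi_0(x)$ and all $\Theta_E$ and $\chi_E(x)$ are differentiable. On compact subsets of $O_E$, the generator applied to $\chi_E$ is at most $-1/T_E+o(1)$ where $E$ is active. It is non-positive outside $E$, where $\chi_E$ is maximal. At the remaining points it is bounded and a successor is active. Hence, if $x(t)\in O_E$,
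$$\frac d{dt}\chi_E(x(t))\le-\frac{\dot\Theta_E(t)}{T_E}+L_E\sum_{E'\text{ successor of }E}\dot\Theta_{E'}(t) \tag{5}$$
with a constant $L_E$.

We claim that $\dot\Theta_E(t)=0$ whenever $x(t)\notin E$. This is clear if $x(t)\notin\bar E$ or if $x(t)$ lies in a successor. Otherwise $x(t)\in\partial E\cap O_E$, and the left side of (5) vanishes since $\chi_E(x(\cdot))$ has a maximum at $t$. Let $E'$ be a successor whose closure contains $x(t)$. Then $x(t)\in\partial E'$, and by (i) $x(t)$ is not in the closure of a successor of $E'$. Thus (5) for $E'$ gives $\dot\Theta_{E'}(t)=0$. Now (5) for $E$ proves the claim.

If $x(t)$ lies in no cell, then all $\dot\Theta_E(t)$ vanish. Outside the cells, the minimizing term of $\psi_0$ has gradient $2p$, and $|p|^2\ge\psi_0/R$. So (1) gives
$$\frac d{dt}\psi_0(x(t))\le-\frac2m\sqrt{\psi_0(x(t))/R}.$$
Since the zeros of $\psi_0$ lie in cells, a) follows.

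If $E$ is active at $x(t)$, then only $E$ and its successors are active nearby, so the claim gives $\dot\Theta_E(t)=1$. This proves c), and (5) yields $\frac d{dt}\psi_E(x(t))\le-1/T_E$. Thus, as long as the path is in $E$ and has not entered a successor, $\psi_E$ decreases at least at this rate from a value below $1$. By (ii) and (2), every boundary point of $E$ outside the successors has $\psi_E=1$, so none is reached. As $\psi_E\ge0$, we obtain b). □

In the situation of b) there is a successor $E'$ such that the path lies in $E\cap E'$ at times arbitrarily close to $t_1$. We pick such a time, before $t+T_E$ and before the path leaves $E$, and say that the path then *passes* to $E'$.

### C. Junctions

**Lemma 5:**

Let finitely many distinct rays from a common centre be given, each marked as incoming or outgoing. At least one is outgoing, and each outgoing ray carries a non-empty finite set of *labels* in $\mathcal A$. If $K=2$, suppose that a line through the centre separates the incoming from the outgoing rays.

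For every level $m$ and tolerance $\kappa>0$ there is a finite acyclic arrangement of cores in the unit ball around the centre, called a *junction*, which covers the centre and meets the sphere exactly at the rays. When it is scaled by any factor and used in a cell system with sufficiently small widths, the following holds for all $\alpha\in\mathcal A_m$.

a) A path as in Lemma 4 which enters from an incoming ray leaves on an outgoing ray having a label $a$ with $|a-\alpha|\le\kappa+\min_b|b-\alpha|$. The minimum is over all outgoing labels.

b) The sum of the times $T_E$ in the junction is at most a multiple of the scaling factor, uniformly in $\alpha$ and in the widths.

*Proof:* We first build a *switch* for two labels $a,b$. In the coordinates $y$ of their test cell let $B=[-1,3]\times[-5M,5M]^{K-1}$. The test cell is preceded by the funnel whose core is the segment from the *entrance* $(-1,0,\dots,0)$ to the target $0$. Its successors are the funnels with cores
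$$\Pi_a=\{y\in B\mid y_1=1,\ y_2\ge0\},\qquad \Pi_b=\{y\in B\mid y_1=3\}.$$
Their targets are the *exits* $(1,5M,0,\dots,0)$ and $(3,-5M,0,\dots,0)$. By (4) all four cores lie in $B$. The entrance and the exits lie on $\partial B$ and outside the closure of the test cell. We take the widths below $\eta$ in the coordinates $y$.

A path coming from the entrance passes to the test cell at a point with $y_1\le\eta$, and hence $|y|\le(M+2)\eta$. By Lemma 4 c) it then moves with constant velocity $v=\alpha-u^\circ A$. It needs time at least $r/(2\bar v)$ to reach $y_1=1-\eta$.

If it passes to the funnel of $\Pi_a$, it arrives there with $y_2\ge-\eta$, so $n\cdot v\ge-2\bar v(M+3)\eta$. Otherwise it crosses $y_1=1$ with $y_2<0$, so $n\cdot v\le2\bar v(M+3)\eta$. By (3), $n\cdot v$ is the signed distance of $\alpha$ from the bisector of $a$ and $b$. Hence the label of the chosen exit is farther from $\alpha$ than the other label by at most $4\bar v(M+3)\eta$.

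Now list the labels as $a_1,\dots,a_q$, ray by ray, and in the angular order of the rays if $K=2$. Form a graph with nodes $[i,l]$, $1\le i\le l\le q$. At a node with $i<l$ place a switch for $a_i,a_l$. Connect its exit for $a_i$ to $[i,l-1]$ and its exit for $a_l$ to $[i+1,l]$. Connect the incoming rays to $[1,q]$, and connect $[i,i]$ to the ray of $a_i$. Each switch discards one label and raises the least distance from $\alpha$ to the remaining labels by at most $4\bar v(M+3)\eta$. For small $\eta$ this gives a).

The connections are polygonal arcs outside small disjoint boxes $B$. Each segment is the core of a funnel, with its end point as target and the next core as successor. Arcs which have to merge end at distinct boundary points of a small closed ball. This ball is also the core of a funnel, and the continuing arc starts at its target, a further boundary point. The first ball, which receives the incoming rays, is placed at the centre.

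For $K\ge3$ the arcs can be made disjoint by general position. For $K=2$ the graph is planar: drawing $[i,l]$ at $(i+l,\,l-i)$ gives a Galton board with its outlets in the required order. It can be realized provided that the entrance and the two exits of each switch have the prescribed cyclic order. Both orders are available, because $\det(\nu,n)=(\nu\cdot d)\det(d,n)$ changes sign when the test cell is built with $-d$ in place of $d$.

Finally, scale the junction to radius $r'$ and take widths at most $r'$. Each funnel then has $T_E\le3mr'$, and the times of the test cells are proportional to $r'$. This gives b). □

## 5 Construction of an asymptotically optimal decision rule

We divide $\mathbb R_+^K\setminus\{0\}$ into the *shells* $\{2^i<s\le2^{i+1}\}$, $i\in\mathbb Z$. Shell $i$ receives a level $m(i)\ge m_0$. The sequence of levels is non-decreasing and rises by at most one over any 40 consecutive indices. It will be chosen at the end.

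We describe the construction in shell $i$ with space and time measured in units of $2^i$, and with $m=m(i)$ and $\varepsilon=2^{-m}$. Let $\mathcal N_m\subset\mathcal A_m$ be a fixed finite $\varepsilon^2$-net. For a point $z$ of the shell and $a\in\mathcal N_m$, choose an optimal path $\xi$ for $a$ starting in $z$ and put
$$v(z,a)=(\xi(\varepsilon)-z)/\varepsilon .$$
Along $\xi$ the value $V_a$ falls at rate $c(\xi)$, so Lemma 1 a) gives $|v(z,a)|\ge1/(Cm)$.

### A. The roads

We construct a directed graph with straight, labelled edges.

*The case $K\ge3$.* The *main vertices* of the shell are its points in $\varepsilon^3\{1,2,\dots\}^K$. For each main vertex $z$ and each $a\in\mathcal N_m$, join $z$ to a main vertex, of any shell, nearest to $z+\varepsilon^2v(z,a)$. This vertex differs from $z$. Subdivide the segment by a new vertex at its midpoint, and give both edges the label $a$.

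We then move the vertices, one at a time, so that no four vertices from three consecutive shells are affinely dependent. Each vertex is still counted in its original shell. It is moved to a point of the lattice $(\varepsilon^3/Q_m)\mathbb Z^K$, increasing each coordinate by less than $\varepsilon^3$. This offers a grid of $Q_m^K$ positions, of which a two-dimensional plane contains at most $Q_m^2$. The number of planes to be avoided is bounded in terms of $m$. Hence an integer $Q_m$ depending only on $m$ suffices.

*The case $K=2$.* Consider the segments $\{x\ge0\mid s(x)=1+l\varepsilon^2\}$ for $l=1,\dots,\varepsilon^{-2}$. Divide each into $\varepsilon^{-3}$ equal parts, and take the inner division points as main vertices. For a main vertex $z$ and $a\in\mathcal N_m$, Lemma 2 shows that $z+tv(z,a)$ lies on the next lower segment for some $t\in[\varepsilon^2/C,\,Cm\varepsilon^2]$. Here $t\le\varepsilon$, so this point is indeed in the quadrant. For $l=1$ the next lower segment is the top segment of shell $i-1$.

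Join $z$ to a main vertex of that segment nearest to this point, with label $a$. Coinciding connections are identified and keep all their labels. Every crossing point of connections becomes an additional vertex.

In both cases edges meet only in their end points, and the construction gives the following properties.

(G1) For every $x$ in the shell there is a main vertex $z\ge x$ with $|z-x|\le C\varepsilon^2$.

(G2) If an edge from $x$ to $x'$ has label $a$, then $x'=x+tv$ with $0<t=O^*(\varepsilon^2)$. Moreover, $|x-z|=O^*(\varepsilon^2)$ and $|v-v(z,a)|=O^*(\varepsilon)$ for some main vertex $z$.

(G3) The edges leaving a main vertex carry all labels in $\mathcal N_m$. At any other vertex, every incoming label is also an outgoing label.

(G4) Every directed path reaches a main vertex within length $O^*(\varepsilon^2)$, without repeating a vertex.

For $K=2$, (G4) holds because $s$ falls along each edge by at least $1/(Cm)$ times its length. For the same reason the level line of $s$ through a vertex separates its incoming from its outgoing edges.

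### B. The cells

At each vertex we insert a junction of level $m$, with tolerance equal to $\varepsilon^2$ divided by the number of vertices in the shell. Its radius is less than a third of the distance to the other vertices, to the non-incident edges and to the boundary of the orthant. By Lemma 5 b) we can also make both the radius and the sum of the times $T_E$ in the junction smaller than $\varepsilon$ times the length of the shortest incident edge.

The remaining part of each edge is the core of a funnel, with its end point as target. We choose the widths smaller than the adjacent radii, and so small that we obtain a cell system to which Lemma 5 applies. Taking the main vertices as $Z$, section 4 provides a feedback $\varphi$.

Each choice in this subsection is local. We make it by a fixed recipe from the labelled graph and the earlier choices in the neighbouring shells, measured in the current units. Then the restriction of $\varphi(2^i\,\cdot)$ to $W$ is determined by the levels and the rescaled labelled graph in the shells $i-10,\dots,i+10$.

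For given $m=m(i-10)$ these levels are $m$ or $m+1$, and the rescaled vertices and the labels range over finite sets. Hence the restriction belongs to a *finite* set $\mathcal F_m$, which collects all possibilities over all $i$ and all level sequences.

**Lemma 6:**

There is $\delta_m=O^*(2^{-m})$ such that for every feedback in $\mathcal F_m$, every limit as in Lemma 4 satisfies a.s.
$$F(t):=V_\alpha(x(t))+\int_0^tc(x(r))\,dr\le F(0)+\delta_m,\qquad0\le t\le t_0 .$$

*Proof:* Put $\varepsilon=2^{-m}$. In the shells meeting $W$, the units and the values of $\varepsilon$ differ from the present ones by bounded factors.

If $z\ge x$, then $\sum_k(x_k-z_k)^2/z_k\le\sum_k(z_k-x_k)$. So (G1) gives $\psi_0\le C\varepsilon^2$ on $W$. A minimizer $z$ satisfies $|x-z|^2\le|z|\,\psi_0(x)$, whence we can take $R\le C$. By Lemma 4 a) the path visits a cell within time $O^*(\varepsilon)$.

From then on it passes from cell to cell, and so follows a directed path of the graph. An edge of length $L$ and an adjacent junction take time $O^*(L)$. By (G4), the path therefore passes from an edge into the junction of a main vertex $x_0$ at a time $\sigma_0=O^*(\varepsilon)$. Let $x_1,x_2,\dots$ be the subsequent vertices and $\sigma_1,\sigma_2,\dots$ the times at which it passes into their junctions.

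By Lemma 5 and (G3), the path leaves each main vertex on an edge with a label within $2\varepsilon^2$ of $\alpha$. At any other vertex, the distance from $\alpha$ to the best label of the current edge grows by at most the tolerance. By (G4) these tolerances add up to at most $C\varepsilon^2$ before the next main vertex. Thus each edge from $x_l$ to $x_{l+1}$ has a label within $C\varepsilon^2$ of $\alpha$.

Write $x_{l+1}-x_l=h_lv_l$ as in (G2) for this label. Lemma 3 gives
$$V_\alpha(x_{l+1})\le V_\alpha(x_l)-h_l\,c(x_l)+O^*(\varepsilon)h_l . \tag{6}$$
The junction at $x_l$ takes time at most $C\varepsilon h_l$. The funnel of the edge has width $w\le C\varepsilon h_l$ and takes time at most $\tau_\alpha(h_lv_l)+mw$. By Lemma 3 we get $\sigma_{l+1}-\sigma_l\le h_l+O^*(\varepsilon)h_l$. During this time the path is within $O^*(\varepsilon^2)$ of $x_l$, so
$$V_\alpha(x_{l+1})+\int_{\sigma_l}^{\sigma_{l+1}}c(x(r))\,dr\le V_\alpha(x_l)+O^*(\varepsilon)h_l . \tag{7}$$

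Since $c\ge1/C$ on $W$, (6) implies $\sum_lh_l\le CV_\alpha(x_0)=O^*(1)$. In particular only finitely many edges are traversed. Summing (7), we obtain $F(\sigma_l)\le F(\sigma_0)+O^*(\varepsilon)$ for all $l$. The initial interval and the last incomplete passage have length $O^*(\varepsilon)$, and $F$ is $O^*(1)$-Lipschitz. The assertion follows. □

**Theorem 7:**

For every network as in section 2 there is a decision rule $f^*$, depending only on the sets $\mathcal C_j$ and on $\mu$, $P$ and $c$, which is asymptotically optimal for every $\alpha\in\mathcal A$.

*Proof:* For each $m$ there is a number $N_m$ with the following property. Let $N\ge N_m$ and $\alpha\in\mathcal A_m$, take any feedback in $\mathcal F_m$, and start the scaled process $X^N$ anywhere in $\{1\le s\le2\}$. Then with probability at least $1-1/m$ it stays in $W$ up to time $t_0$ and satisfies
$$V_\alpha(X^N(t))+\int_0^tc(X^N(r))\,dr\le V_\alpha(X^N(0))+\delta_m+1/m,\qquad t\le t_0 .$$
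Otherwise there would be counterexamples with $N\to\infty$. As $\mathcal F_m$ is finite and $\mathcal A_m$ is compact, a subsequence would have a fixed feedback, convergent arrival rates and weakly convergent processes. Since $V_\alpha(x)$ is jointly continuous by Lemma 1, this contradicts Lemma 6.

The numbers $N_m$ do not depend on the level sequence. We can therefore let $m(i)\to\infty$ so slowly that $2^i\ge N_{m(i-10)}$ for all large $i$. Let $f^*$ be the restriction of the resulting feedback $\varphi$ to $\mathbb N_0^K$.

Fix $\alpha\in\mathcal A$ and $\beta>0$. For an initial state $x$ in shell $i$, apply the above with $N=2^i$. Since $\alpha\in\mathcal A_m$ for large $m$ and $\delta_m\to0$, we obtain under $f^*$
$$\mathbb P_x\Big(\sup_{t\le t_0s(x)/2}\Big[V_\alpha(X(t))+\int_0^tc(X(r))\,dr\Big]>V_\alpha(x)+\beta s(x)^2\Big)\longrightarrow0\quad\text{as }s(x)\to\infty. \tag{8}$$

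Now let $x(\cdot)$ be a fluid limit and define $F$ as in Lemma 6. For rational $t<t'$, the conditions
$$t'-t<t_0\,s(x(t))/2,\qquad F(t')-F(t)>\beta\,s(x(t))^2$$
define a set of paths which is open under locally uniform convergence. By the Markov property and (8), the probability that $X^\gamma$ lies in this set tends to $0$. So the limit a.s. avoids it. Letting $\beta\downarrow0$, we see that a.s. $F$ is non-increasing on every interval on which $x(t)\ne0$.

The path cannot leave the origin, because $V_\alpha$ would then increase from $0$ on such an interval. Hence $F$ is non-increasing on $[0,\infty)$, and $\int_0^\infty c(x(t))\,dt\le V_\alpha(x(0))$. Thus every fluid limit is a.s. optimal. □

## 6 A tandem network

We finally show that neither the irregularity of $f^*$ nor the condition $\lambda_k>0$ can be avoided in general. Consider two stations in tandem with $p_{12}=1$, $\mu=(1,5)$ and $c=(1,2)$. Let $0\le\alpha_1<1$ and $0\le\alpha_2<4$, and put $d_1=1-\alpha_1$ and $d_2=4-\alpha_2$. The fluid solution has the well-known linear switching curve (cf. Avram et al. (1995)). We include the proof because we need uniqueness.

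**Lemma 8:**

Let both buffers be non-empty initially. Until buffer 2 empties, the optimal fluid path is unique. Station 2 works at full rate. Station 1 idles as long as $x_2>\frac{d_2}{2d_1}x_1$, and works at full rate afterwards.

*Proof:* Continue the described path by keeping each buffer empty once it has emptied. Let $\theta\ge0$ be the end of the idle phase. Buffer $k$ empties at time $T_k=\theta+x_k(\theta)/d_k$, and $T_2<T_1$. Put $p_k(t)=c_k(T_k-t)^+$. For any fluid path $\tilde x$ with control $u$ and the same initial state, integration by parts gives
$$\int_0^\infty c(\tilde x)\,dt\ge\sum_kc_k\int_0^{T_k}\tilde x_k\,dt=p(0)\cdot x(0)+\int_0^{T_1}\big[p\cdot\alpha-(p_1-p_2)u_1-5p_2u_2\big]dt,$$
with equality for the described path. On $[0,T_2)$ we have $p_2>0$ and
$$p_1(t)-p_2(t)=t-\theta+\Big(\frac{x_1(\theta)}{d_1}-\frac{2x_2(\theta)}{d_2}\Big).$$
The bracket is non-negative, and it vanishes if $\theta>0$. On $(T_2,T_1)$ we have $p_1>0=p_2$. Hence the described control minimizes the integrand, and a.e. on $[0,T_2]$ it is the only minimizer. □

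**Corollary 9:**

Let $f$ be asymptotically optimal for the two vectors $(1/2,1)$ and $(1/2,3)$ of $\mathcal A$. Then for every open ball $B$ in the cone $\{x_1<x_2<3x_1\}$,
$$\max_{\gamma B\cap\mathbb N_0^2}f_1\to1\qquad\text{and}\qquad\min_{\gamma B\cap\mathbb N_0^2}f_1\to0\qquad\text{as }\gamma\to\infty .$$

*Proof:* The switching lines have slopes $3$ and $1$. In $B$, station 1 must therefore work at full rate for the first vector and idle for the second. If one of the limits failed along a subsequence, a fluid limit starting at the centre of $B$ would violate Lemma 8. □

**Theorem 10:**

In this tandem network no decision rule is asymptotically optimal for both $\alpha=(0,1)$ and $\alpha'=(0,3)$, although both satisfy the usual traffic conditions.

*Proof:* Suppose $f$ is such a rule, and start in $(10n,10n)$. Let $Y_n$ be the content of buffer 2 just after the $n$-th service completion at station 1, with $Y_n=\infty$ if there is none.

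By Lemma 8, the optimal path from $(1,1)$ for $\alpha$ begins as $(1-t,1-3t)$. For $\alpha'$ it first descends to $(1,1/2)$ and then moves with velocity $(-1,-1)$. These paths cross the line $x_1=0.9$ at heights $0.7$ and $0.4$. Hence $Y_n/n$ converges in probability to $7$ under $\alpha$ and to $4$ under $\alpha'$. We show that, on the contrary, $Y_n$ is stochastically increasing in $\alpha_2$.

Between two completions at station 1 the value $x_1$ is constant. The content $y$ of buffer 2 is then a birth and death process with birth rate $\alpha_2$ and death rate $g_y=5f_2(x_1,y)$, stopped at rate $k_y=f_1(x_1,y)$. Fix $l\in\mathbb N_0$, and let $q(y)$ be the probability that, starting from $y$, it is stopped at a position at most $l$. Then
$$\alpha_2\big(q(y+1)-q(y)\big)+g_y\big(q(y-1)-q(y)\big)+k_y\big(1_{\{y\le l\}}-q(y)\big)=0, \tag{9}$$
where $g_0=0$. By optional stopping, $q$ lies below every bounded non-negative function for which the left side of (9) is non-positive.

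For $y\le l$, induction in (9) gives $q(y+1)\le q(y)$. For $y>l$ the same holds, because from $y+1$ the process has to visit $y$ before it can be stopped at a position at most $l$. So $q$ is non-increasing. If we raise $\alpha_2$ in (9) and keep $q$, the left side therefore becomes non-positive. Hence the stopping probability for the larger birth rate is at most $q$.

Thus the stopping position, with value $\infty$ if the process is never stopped, is stochastically increasing both in the starting point and in $\alpha_2$. By induction over the $n$ completions the same is true of $Y_n$. This contradicts the two limits above. □
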